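# Double Robustness of the Expected Conditional Covariance under Proportional Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Expected Conditional Covariance (ECC) of $A$ and $Y$ given $X\in\mathbb R^p$ remains doubly robust when $p$ is proportional to the sample size $n$. Suppose that one of the two regressions is linear, that we are not told which, and that the law of $X$ and the conditional covariance function are unknown. Fitting the two regressions on separate splits requires $p/n<1/2$. We remove this barrier for i.i.d. data. For every covariate law whose leverages stay away from one with sufficiently high probability, we construct a $\sqrt n$-consistent doubly robust estimator. This allows any limit $p/n\to c<1$. The main step is a distribution-free lower bound on the smallest eigenvalue of the entrywise square of the residual projection. We then show that neither the leverage condition nor random sampling can be dropped. Without either one, the ECC can be $\sqrt n$-estimable in each linear model but not in their union. For fixed designs, we determine the minimax risk for every design matrix, up to universal constants.

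## 1 Introduction

Many functionals in causal inference and conditional independence testing depend on two nuisance functions. Much of their appeal comes from double robustness: the analyst posits a model for each nuisance function, and one correct model suffices [1]. In fixed dimension this protection does not affect the rate of convergence, and it needs no knowledge of the covariate law.

McGrath, Mukherjee, Mukherjee and Wang [2] recently studied a basic functional of this type, the ECC, when $p/n\to c$. They debias plug-in, Newey–Robins and doubly robust estimators under two-split and three-split schemes. Their analysis assumes that both regressions are linear, that the conditional covariance is constant, and that the covariates have i.i.d. standardized coordinates. It therefore leaves aside whether double robustness itself survives. If $\mathbb E[XX^\top]$ is known, a second-order U-statistic is unbiased under either model [3, 4]. Otherwise, one can fit the two regressions by least squares on disjoint samples [5], which needs $n>2p$.

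The same number $1/2$ appears in heteroskedasticity-robust inference. Let $M$ be the least squares residual projection. Individual error variances can be estimated by inverting its entrywise square $M\circ M$ [6]. Cattaneo, Jansson and Newey [7] control this inverse when all leverages are below $1/2$. Dobriban and Su [8] show that it exists for generic designs well beyond that range, and they bound its eigenvalues for linear images of i.i.d. coordinates with $c<1/2$. Chen [9] characterizes what residual second moments identify, and gives a matched-pair design with singular $M\circ M$. Leave-one-out estimators [10, 11] only need leverages bounded away from one, but for the ECC they require us to choose which regression to trust.

This paper asks whether that choice can be avoided. The answer is yes for random samples, and in general no for fixed designs.

### 1.1 Our Contributions

- For i.i.d. covariates from an arbitrary law, we show that a tail bound keeping leverage away from one forces $M\circ M$ to be well conditioned (Theorem 1). No moments, densities or independence of coordinates are assumed. This yields a $\sqrt n$-consistent doubly robust estimator for every $c<1$.
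- We show that some such condition is needed. We give a class of i.i.d. designs on which each linear model permits error $n^{-1/2}$, while no estimator has error much below $n^{-1/3}$ on their union (Theorem 2).
- For every fixed design, we determine the minimax risk in each model and in their union (Theorem 3). The largest price of double robustness under maximal leverage $h$ is of order $(p/n)(2h-1)_+$. Thus the conclusion of Theorem 1 is a consequence of random sampling, and does not follow from the leverage bound alone.

## 2 Problem Setup

We observe $n$ i.i.d. copies of $(X,A,Y)$. Write
$$A=a(X)+\epsilon,\qquad Y=b(X)+\mu,\qquad \rho(X)=\mathbb E[\epsilon\mu\mid X],$$
where $a$ and $b$ are the conditional means. The ECC and its sample analogue are
$$\theta_0=\mathbb E\rho(X),\qquad \theta_n=\frac1n\sum_{i=1}^n\rho(X_i).$$
We assume throughout that
$$\mathbb E a(X)^2,\ \mathbb E b(X)^2\le1,\qquad \mathbb E[\epsilon^2|X],\ \mathbb E[\mu^2|X]\le1,\qquad \mathbb E[\epsilon^4|X],\ \mathbb E[\mu^4|X]\le3. \tag{1}$$
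Model $\mathcal A$ requires $a(X)=X^\top\alpha_0$, and model $\mathcal B$ requires $b(X)=X^\top\beta_0$. A doubly robust estimator must work on $\mathcal A\cup\mathcal B$.

Bold letters collect the $n$ observations. Let $H$ be the projection onto the column space of $\mathbf X$, let $h_i=H_{ii}$ be the leverages, and put $M=I-H$ and $W=M\circ M$. For $d\in\mathbb R^n$ we always write $D=\operatorname{diag}(d)$, so that
$$Wd=\operatorname{diag}(MDM),\qquad d^\top Wd=\|MDM\|_F^2 .$$

For $S\subset[n]$, let $w_S(x)$ be the shortest vector $w$ supported on $S$ with $\mathbf X^\top w=x$. These are the least squares prediction weights at $x$. Put $r_S(x)=\|w_S(x)\|^2$, with $r_S(x)=\infty$ if no such $w$ exists. Then $r_S(x)\le R$ if and only if $xx^\top\preceq R\sum_{i\in S}X_iX_i^\top$. Moreover, $r_S(x)$ decreases as $S$ grows, and $1-h_i=\{1+r_{[n]\setminus i}(X_i)\}^{-1}$.

### 2.1 Sample Splitting

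Fit the two regressions by least squares on sets $S$ and $S'$, and multiply the residuals at a further observation $i$. If both weight vectors exist, the conditional mean of this product on $\mathcal A\cup\mathcal B$ is
$$\rho(X_i)+\sum_{j\in S\cap S'}w_S(X_i)_j\,w_{S'}(X_i)_j\,\rho(X_j).$$
The two-split approach takes $S=S'$. For constant $\rho$, its bias is a multiple of $\theta_0$ and can be inverted, as in [2]. For general $\rho$, the bias is a differently weighted average of $\rho$. The three-split approach removes it by taking $S\cap S'=\emptyset$, at the cost of two samples of size $p$.

### 2.2 Estimation Strategies

We use the whole sample instead. For a matrix $Q_1=MQ_1$ and a symmetric matrix $Q_2=MQ_2M$, define
$$\hat\theta^{\mathcal A}=\mathbf A^\top Q_1\mathbf Y,\qquad \hat\theta^{\mathcal B}=\mathbf Y^\top Q_1\mathbf A,\qquad \hat\theta^{\rm DR}=\mathbf A^\top Q_2\mathbf Y .$$
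When $W$ is invertible, our main choice is
$$Q_1=\tfrac1nM\operatorname{diag}(M_{ii}^{-1}),\qquad Q_2=\tfrac1nM\operatorname{diag}(W^{-1}\mathbf 1)M. \tag{2}$$
Both matrices have all diagonal entries equal to $1/n$. The first gives the two leave-one-out Newey–Robins estimators. The second gives the bilinear version of the estimator in [6, 8], and it satisfies $\mathbb E[\hat\theta^{\rm DR}\mid\mathbf X]=\theta_n$ on $\mathcal A\cup\mathcal B$.

The misspecified regression can inflate the variance of $\hat\theta^{\rm DR}$. When it does, however, the data reveal which model is wrong. To exploit this, let $\operatorname{bias}(Q)=\sum_i|Q_{ii}-1/n|$ and
$$L_1=\operatorname{bias}(Q_1)+\sqrt n\|Q_1\|_{\rm op},\qquad L_2=\operatorname{bias}(Q_2)+\|Q_2\|_F .$$
Put $U=\|Q_2\mathbf A\|$ and $V=\|Q_2\mathbf Y\|$. Select $\hat\theta^{\mathcal A}$ if $V\ge U$, and $\hat\theta^{\mathcal B}$ otherwise. Our estimator $\hat\theta$ is the projection of the selected value onto the interval
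$$\hat\theta^{\rm DR}\pm\max(U,V)^2/L_2. \tag{3}$$

**Proposition 1.** *Let $s_n=\max(\|\mathbf a\|,\|\mathbf b\|)/\sqrt n$. On $\mathcal A$ we have $\mathbb E[|\hat\theta^{\mathcal A}-\theta_n|\mid\mathbf X]\le(2+s_n)L_1$. On $\mathcal A\cup\mathcal B$,*
$$\mathbb E\big[|\hat\theta-\theta_n|\mid\mathbf X\big]\le(2+s_n)L_1+5L_2 .$$

## 3 Main Results

### 3.1 Random Designs

For the choice (2), Proposition 1 reduces our question to a lower bound on $\lambda_{\min}(W)$. The identity $W=\operatorname{diag}(1-2h_i)+H\circ H$ provides one when all leverages are below $1/2$. We assume only that leverages stay away from one in a slightly smaller sample.

**Assumption 1.** *There are constants $\delta\in(0,1)$ and $R\ge1$ such that, with $m=\lfloor(1-\delta)n\rfloor$,*
$$\eta:=\mathbb P\big(r_{[m]}(X_{m+1})>R\big)\le\exp\{-(\log n)^{20(1+R)^2}\}.$$

Any bound $\eta\le\exp(-n^\nu)$ with $\nu>0$ suffices for large $n$. For example, consider the i.i.d. subgaussian coordinates of [2], with $c<1$ and $\delta=(1-c)/2$. By [12, Theorem 1.1], the $m\times p$ design satisfies
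$$\mathbb P\{s_{\min}\le t(\sqrt m-\sqrt{p-1})\}\le(Ct)^{m-p+1}+e^{-m/C},\qquad t>0,$$
where $C$ depends only on the subgaussian norm. Since $r_{[m]}(x)\le\|x\|^2/s_{\min}^2$, Bernstein's inequality makes $\eta$ exponentially small in $n$ for a suitable $R$.

This remains true after any invertible linear map of $X$. It also remains true after multiplying $X$ by any scalar function of $X$ bounded away from zero and infinity, which can make the leverages very unequal.

To see why sampling should help, suppose that $MDM\approx0$. Since
$$\|MDM\|_F^2+\|MDH\|_F^2=\sum_i(1-h_i)d_i^2,$$
the matrix $MDH$ must be large. A new observation adds a residual direction built from its prediction weights, and these weights lie in the range of $H$. If it comes from the same law as the earlier observations, it cannot systematically avoid the directions in which $MDH$ is large. Our main result makes this precise.

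**Theorem 1.** *Let $\kappa=10^{-4}\delta(1+R)^{-6}$. There are $n_0$ and $c_0>0$, depending only on $(\delta,R)$, such that the following hold for all $n\ge n_0$, all $p$, and every law of $X$ satisfying Assumption 1.*

*(a) With probability at least $1-e^{-c_0(\log n)^2}$, we have $\lambda_{\min}(M\circ M)\ge\kappa$.*

*(b) Compute $\hat\theta$ from (2) and (3), truncate it to $[-1,1]$, and set it to zero if $W$ is singular. Then, uniformly over $\mathcal A\cup\mathcal B$,*
$$\mathbb E|\hat\theta-\theta_0|\le\frac{10}{\sqrt{\kappa n}} .$$

The estimator has no tuning parameter, and it uses neither $(\delta,R)$ nor the law of $X$.

### 3.2 The Role of the Leverage Condition

One might suspect that, for i.i.d. data, double robustness is available whenever each model separately permits $\sqrt n$-consistency. Our next result shows that this is false.

**Theorem 2.** *Fix $\nu\in(0,1/6)$ and let $p=\lceil n^{2/3}\rceil$. There are classes $\mathcal Q_n$ of laws on $\mathbb R^p$ with the following property. Over distributions with covariate law in $\mathcal Q_n$ and $|A|,|Y|\le1$, for all large $n$,*
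$$\inf_{\tilde\theta}\sup_{\mathcal A}\mathbb E|\tilde\theta-\theta_0|=\inf_{\tilde\theta}\sup_{\mathcal B}\mathbb E|\tilde\theta-\theta_0|\le C_\nu n^{-1/2},$$
*whereas*
$$\inf_{\tilde\theta}\sup_{\mathcal A\cup\mathcal B}\mathbb E|\tilde\theta-\theta_0|\ge c_\nu n^{-1/3-\nu}.$$

In these designs a vanishing fraction of the observations has leverage close to one. Appending zero coordinates gives the same statement for any larger $p$.

### 3.3 Fixed Designs

Now let $\mathbf X$ be deterministic, with target $\theta_n$. The pairs $(A_i,Y_i)$ are independent, their errors obey the bounds in (1), and $\|\mathbf a\|^2,\|\mathbf b\|^2\le n$. Models $\mathcal A$ and $\mathcal B$ require $M\mathbf a=0$ and $M\mathbf b=0$, respectively.

Let $\mathcal R_{\mathcal A}=\mathcal R_{\mathcal B}$ and $\mathcal R_\cup$ be the minimax absolute-error risks in the single models and in their union. With $\|\cdot\|_*$ the nuclear norm, define
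$$\omega_1=\max\Big\{\tfrac1n\operatorname{tr}D:\ \|d\|_\infty\le1,\ \|MD\|_*\le\sqrt n\Big\},$$
$$\omega_2=\max\Big\{\tfrac1n\operatorname{tr}D:\ \|d\|_\infty\le1,\ \|MDM\|_F\le1\Big\}.$$
These convex programs play the part of the within-class and between-class moduli of continuity in [13].

**Theorem 3.** *For every design matrix,*
$$\frac{\omega_1}{96}\le\mathcal R_{\mathcal A}\le3\omega_1,\qquad \frac{\max(\omega_1,\omega_2)}{96}\le\mathcal R_\cup\le3\omega_1+5\omega_2 .$$
*The estimator (3), with $Q_1$ and $Q_2$ minimizing $L_1$ and $L_2$, satisfies the last upper bound.*

**Corollary 1.** *Let $0\le h\le h_0<1$ and $p\le n/2$. Over $n\times p$ designs with $\max_ih_i\le h$, and with constants depending only on $h_0$,*
$$\sup_{\mathbf X}\mathcal R_{\mathcal A}\asymp n^{-1/2},\qquad \sup_{\mathbf X}\mathcal R_\cup\asymp n^{-1/2}+\frac pn(2h-1)_+ .$$

For instance, take $n=2p$ and $h=2/3$. There are designs on which each model is $\sqrt n$-estimable and their union admits no uniformly consistent estimator.

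## 4 Conclusion

The ECC retains its double robustness under proportional asymptotics when the data are i.i.d. and Assumption 1 holds. The factor of two in sample size demanded by the three-split approach is then unnecessary. For fixed designs, and for random designs with rare extreme leverages, not knowing which model is correct can change the minimax rate.

Our results concern rates, and the constant $\kappa$ has not been optimized. We do not know whether a polynomial tail bound can replace Assumption 1. The limiting distribution of $\hat\theta$ is also left open.

## Appendix A. Proof of Proposition 1

Expectations here are conditional on $\mathbf X$. We work on $\mathcal A$, since the argument on $\mathcal B$ is symmetric.

If $Q=MQ$, then $\mathbf A^\top Q\mathbf Y=\boldsymbol\epsilon^\top Q\mathbf b+\boldsymbol\epsilon^\top Q\boldsymbol\mu$. The first term has second moment at most $\|Q\mathbf b\|^2$. The second has mean $\sum_iQ_{ii}\rho(X_i)$ and variance
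$$\sum_iQ_{ii}^2\operatorname{var}(\epsilon_i\mu_i)+\sum_{i<j}\mathbb E(Q_{ij}\epsilon_i\mu_j+Q_{ji}\epsilon_j\mu_i)^2\le3\|Q\|_F^2 .$$
As $|\rho|\le1$, it follows that
$$\mathbb E|\boldsymbol\epsilon^\top Q\boldsymbol\mu-\theta_n|\le\operatorname{bias}(Q)+\sqrt3\|Q\|_F. \tag{4}$$
Together with $\|Q_1\|_F\le\sqrt n\|Q_1\|_{\rm op}$, this proves the first claim.

Let $\xi=|\boldsymbol\epsilon^\top Q_2\mathbf b|/\|Q_2\mathbf b\|$, with $0/0=0$, so that $\mathbb E\xi^2\le1$. We have $\|Q_2\mathbf b\|\le V+\|Q_2\boldsymbol\mu\|$ and $\xi V\le V^2/L_2+L_2\xi^2/4$. Hence
$$|\hat\theta^{\rm DR}-\theta_n|\le\frac{V^2}{L_2}+\zeta,\qquad \zeta:=|\boldsymbol\epsilon^\top Q_2\boldsymbol\mu-\theta_n|+\xi\|Q_2\boldsymbol\mu\|+\frac{L_2\xi^2}4 .$$
By (4) and Cauchy–Schwarz, $\mathbb E\zeta\le(\sqrt3+1+\frac14)L_2\le3L_2$.

Thus $\theta_n$ lies within $\zeta$ of the interval (3). If $\hat\theta^{\mathcal A}$ is selected, then $|\hat\theta-\theta_n|\le|\hat\theta^{\mathcal A}-\theta_n|+\zeta$, because projection is 1-Lipschitz. Otherwise $\max(U,V)=U$, and $|\hat\theta-\theta_n|\le2U^2/L_2+\zeta$. Since $\mathbb EU^2=\mathbb E\|Q_2\boldsymbol\epsilon\|^2\le L_2^2$, the second claim follows. ∎

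## Appendix B. Proof of Theorem 1

### B.1 Proof of Part (a)

Let $M_S$ be the projection onto the vectors supported on $S$ and annihilated by $\mathbf X^\top$, and write $M_t=M_{[t]}$. We repeatedly use the Schur product theorem: if $P\succeq0$ and $Q\preceq Q'$, then $P\circ Q\preceq P\circ Q'$. Put
$$\gamma=\frac1{1+R},\quad N=\lfloor(1-\tfrac\delta2)n\rfloor,\quad \ell=\Big\lceil\frac8{\gamma^2}\log\log n\Big\rceil,\quad k=8^\ell,$$
$$\psi=\frac{(\log n)^2}3,\qquad \kappa_0=\frac{\gamma^2}{16},\qquad \kappa_1=\frac{\gamma^3\delta}{32R}.$$
Then $k\le8(\log n)^{17/\gamma^2}$. We take $n$ large enough that $N-k\ge m$ and $N\ge n/2$.

For $N\le t\le n$, let $F_t$ be the leading $N\times N$ block of $M_N\circ M_t$. These matrices satisfy
$$0\preceq F_N\preceq F_{N+1}\preceq\dots\preceq F_n\preceq I.$$
We first show that the eigenvectors of $F_N$ with small eigenvalues are spread out. We then show that the remaining observations remove those small eigenvalues.

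**Step 1: the first $N$ observations.** Let $\mathcal E$ be the event that $r_{[N]\setminus T}(X_j)\le R$ for every $T\subset[N]$ with $|T|\le k$ and every $j\in T$. By monotonicity it suffices to check $|T|=k$, so $\mathbb P(\mathcal E^c)\le n^k\eta$.

On $\mathcal E$ we have $(M_N)_{jj}\ge\gamma$ for $j\le N$. By Lemma 1(b), every principal submatrix of $F_N$ of order at most $k$ is $\succeq\gamma^2I$. The entries of $F_N$ are nonnegative, and its row sums $(M_N)_{jj}$ are at most one. Let $\Pi$ be the spectral projection of $F_N$ for the interval $[0,\kappa_0]$. Lemma 2 gives
$$\max_j\Pi_{jj}\le3e^{-\gamma^2\ell/4}\le1/\psi\qquad\text{on }\mathcal E. \tag{5}$$

**Step 2: the prediction weights of a new observation.** Fix $N\le t<n$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, and let $H_t$ be the $t\times t$ hat matrix of these observations. Define $z_t\in\mathbb R^t$ to be $w_{[t]}(X_{t+1})$ if $r_{[t]}(X_{t+1})\le R$, and zero otherwise. Put $\Gamma_t=\mathbb E[z_tz_t^\top\mid\mathcal F_t]$.

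Take an independent sample $X_1',\dots,X_m'$. By Assumption 1, the following statements hold together with probability at least $1-2n\eta$:
$$X_jX_j^\top\preceq R\sum_{l\le m}X_l'X_l'^\top\ \text{ for all }j\le t,\qquad r_{[t]}(X_l')\le R\ \text{ for all }l\le m. \tag{6}$$
Let $\mathcal E_t\in\mathcal F_t$ be the event that (6) has conditional probability at least $1/2$ given $\mathcal F_t$. Markov's inequality gives $\mathbb P(\mathcal E_t^c)\le4n\eta$.

The map $w_{[t]}$ is linear on the span of $X_1,\dots,X_t$, and it sends $X_j$ to $H_te_j$. Apply it to (6) and take conditional expectations. On $\mathcal E_t$ we obtain
$$H_te_je_j^\top H_t\preceq2Rn\,\Gamma_t\qquad\text{for all }j\le t.$$
Since $z_t$ lies in the range of $H_t$, the matrices $\Gamma_t$ and $H_t$ have the same range. The same display shows that the pseudoinverse satisfies $(\Gamma_t^+)_{jj}\le2Rn$. Applying $1\le(x+x^{-1})/2$ to the nonzero eigenvalues of $(2Rn/\gamma)\Gamma_t$ gives
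$$H_t\preceq\frac{Rn}\gamma\Gamma_t+\frac\gamma{4Rn}\Gamma_t^+. \tag{7}$$

From now on, restrict all matrices to their leading $N\times N$ blocks. On $\mathcal E\cap\mathcal E_t$,
$$M_N\circ H_t=M_N\circ I-F_t\succeq\gamma I-F_t,\qquad M_N\circ\Gamma_t^+\preceq I\circ\Gamma_t^+\preceq2RnI .$$
Define $\Delta_t=\gamma\,M_N\circ(z_tz_t^\top)$. Lemma 1(a) gives $F_{t+1}\succeq F_t+\Delta_t$. Taking the entrywise product of (7) with $M_N$ gives
$$\mathbb E[\Delta_t\mid\mathcal F_t]\succeq\frac{\gamma^2}{Rn}\Big(\frac\gamma2I-F_t\Big)\qquad\text{on }\mathcal E\cap\mathcal E_t. \tag{8}$$
Also, $0\preceq\Delta_t\preceq\gamma\,I\circ(z_tz_t^\top)$ and $\gamma\|z_t\|^2\le1$. Hence (5) yields
$$\|\Pi\Delta_t\Pi\|_{\rm op}\le\operatorname{tr}(\Pi\Delta_t)\le1/\psi\qquad\text{on }\mathcal E. \tag{9}$$

**Step 3: the remaining observations.** We follow the trace-exponential method of [14]. Let a bar denote compression to the range of $\Pi$, which is $\mathcal F_N$-measurable. Put $\Phi_t=\operatorname{tr}e^{-\psi\bar F_t}\le n$.

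We use the monotonicity of the trace exponential and the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Since $e^{-x}\le1-x/2$ on $[0,1]$, (9) gives, on $\mathcal E$,
$$\Phi_{t+1}\le\operatorname{tr}\big(e^{-\psi\bar F_t}e^{-\psi\bar\Delta_t}\big)\le\Phi_t-\frac\psi2\operatorname{tr}\big(e^{-\psi\bar F_t}\bar\Delta_t\big).$$
For $x\in[0,1]$, considering $x\le\gamma/4$ and $x>\gamma/4$ separately shows that
$$e^{-\psi x}(\gamma/2-x)\ge(\gamma/4)e^{-\psi x}-e^{-\psi\gamma/4}.$$
Let $\phi_t=\mathbb E[\Phi_t\mathbf 1_{\mathcal E}]$. Using (8) on $\mathcal E_t$, and $\Phi_{t+1}\le n$ on its complement, we obtain
$$\phi_{t+1}\le\Big(1-\frac{\psi\gamma^3}{8Rn}\Big)\phi_t+\psi e^{-\psi\gamma/4}+4n^2\eta .$$
There are $n-N\ge\delta n/2$ steps, so
$$\phi_n\le ne^{-2\psi\kappa_1}+n\psi e^{-\psi\gamma/4}+4n^3\eta .$$
By Markov's inequality, $\Pi F_n\Pi\succeq\kappa_1\Pi$ except on an event of probability at most $n^k\eta+e^{\psi\kappa_1}\phi_n$. We have $\kappa_1\le\gamma/8$ and $k\log n=o\{(\log n)^{20/\gamma^2}\}$. This probability is therefore at most $\frac12e^{-c_0(\log n)^2}$ for a suitable $c_0>0$ and all large $n$.

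**Step 4: conclusion.** Suppose that $\Pi F_n\Pi\succeq\kappa_1\Pi$. For $u\in\mathbb R^N$, put $q=(u^\top F_nu)^{1/2}$. Since $\kappa_0(I-\Pi)\preceq F_N\preceq F_n\preceq I$,
$$\|u-\Pi u\|\le q/\sqrt{\kappa_0},\qquad \sqrt{\kappa_1}\|\Pi u\|\le q+\|u-\Pi u\|.$$
Thus $\|u\|\le3q/\sqrt{\kappa_0\kappa_1}$. For every $d\in\mathbb R^n$, it follows that
$$d^\top Wd\ge\|M_NDM\|_F^2=d_{[N]}^\top F_nd_{[N]}\ge\frac{\kappa_0\kappa_1}9\sum_{i\le N}d_i^2 .$$
Reversing the order of the sample gives the same bound for the last $N$ coordinates. The two sets cover $[n]$, so $\lambda_{\min}(W)\ge\kappa_0\kappa_1/18\ge\kappa$ with the stated probability. ∎

### B.2 Proof of Part (b)

On the event in part (a), $M_{ii}^2=W_{ii}\ge\kappa$. Both matrices in (2) have $\operatorname{bias}(Q)=0$, and
$$\|Q_1\|_{\rm op}\le\frac1{n\sqrt\kappa},\qquad \|Q_2\|_F^2=\frac{\mathbf 1^\top W^{-1}\mathbf 1}{n^2}\le\frac1{\kappa n}.$$
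Hence $L_1,L_2\le(\kappa n)^{-1/2}$. By (1), $\mathbb Es_n\le\sqrt2$ and $\mathbb E|\theta_n-\theta_0|\le n^{-1/2}$. Proposition 1 now bounds the risk by
$$(7+\sqrt2)(\kappa n)^{-1/2}+n^{-1/2}+2e^{-c_0(\log n)^2},$$
which is at most $10(\kappa n)^{-1/2}$ for large $n$. ∎

## Appendix C. Proof of Theorem 2

Constants in this section may depend on $\nu$. Put
$$L=2n/p,\qquad \tau=n^{-\nu},\qquad K=\lceil1/\nu\rceil,\qquad \chi=(n^{1/3}\log n)^{-1},\qquad \sigma^2=\chi/L .$$
The class $\mathcal Q_n$ consists of the laws
$$\mathbb P(X=e_k)=t_k/Z,\qquad \mathbb P(X=\sigma e_k)=L/Z,\qquad k\le p,$$
where $t_k\in[0,K\tau]$ and $Z=2n+\sum_kt_k=2n(1+o(1))$. Note that $p\tau/\chi=O(n)$.

### C.1 Upper Bound

By symmetry, consider $\mathcal A$. Split the sample in half. Let $\hat\alpha_k$ be the average of $A/\sigma$ over the first-half observations at $\sigma e_k$, or zero if there are none. Average $Y(A-X^\top\hat\alpha)$ over the second half, and truncate to $[-1,1]$.

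Except with probability $pe^{-L/C}$, each $\sigma e_k$ occurs at least $L/8$ times in the first half. Given such covariates, the errors $\hat\alpha_k-\alpha_{0k}$ are independent and centered, with variances at most $8/\chi$.

Given the first half, the average has bias $-(\hat\alpha-\alpha_0)^\top\mathbb E[XY]$. Each coordinate of $\mathbb E[XY]$ is at most $K\tau/n+\sigma/p$ in absolute value. The expected squared bias is therefore at most
$$\frac{Cp}\chi\Big(\frac{\tau^2}{n^2}+\frac{\sigma^2}{p^2}\Big)=O(1/n).$$
Also $\mathbb E[XX^\top]\preceq(K\tau/n+\sigma^2/p)I$. The expected conditional variance is thus at most
$$\frac Cn\Big\{1+\frac p\chi\Big(\frac\tau n+\frac{\sigma^2}p\Big)\Big\}=O(1/n).$$

### C.2 Lower Bound

We use Poissonization and moment matching, as in [15, 16]. A Poisson$(Z)$ sample has at least $n$ observations except with exponentially small probability, so it suffices to prove the bound for such a sample. The counts at $e_k$ and $\sigma e_k$ are then independent Poisson variables with means $t_k$ and $L$.

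Let $A,Y\in\{\pm1\}$ have conditional mass function $\{1+a(X)A+b(X)Y\}/4$. Then $\theta_0=-\mathbb E[a(X)b(X)]$. Block $k$ has a parameter $(t,a,b,a',b')$, where the means are $(a,b)$ at $e_k$ and $(\sigma a',\sigma b')$ at $\sigma e_k$. Model $\mathcal A$ says that $a'=a$ in every block, and model $\mathcal B$ says that $b'=b$.

**The priors.** Let $z_1,\dots,z_K$ solve the Vandermonde system
$$\sum_{u=1}^Kz_uu^j=\mathbf 1\{j=1\},\qquad 1\le j\le K.$$
Under a reference law, with expectation $\mathbb E_*$, draw $u\in[K]$ with probability proportional to $|z_u|e^{\tau u}$. Independently, draw $(a,b)$ uniformly from $\{\pm1/4\}^2$. Put $t=\tau u$ and $\varphi=1+\frac12\operatorname{sign}(z_uab)$. The blocks are i.i.d. under each of two priors.

- Under $\pi_{\mathcal A}$, the triple $(u,a,b)$ has density $\varphi$ with respect to the reference law, and $(a',b')=(a,b/\varphi)$.
- Under $\pi_{\mathcal B}$, it has the reference law, and $(a',b')=(\varphi a,b)$.

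These priors are supported on $\mathcal A$ and $\mathcal B$ respectively, and $|a'|,|b'|\le1/2$.

We have $\theta_0=-Z^{-1}\sum_kt_ka_kb_k+O(\sigma^2)$, where $\sigma^2=o(p\tau/n)$. The mean of $tab$ is zero under $\pi_{\mathcal B}$. Under $\pi_{\mathcal A}$ it is
$$\frac\tau{32}\mathbb E_*[u\operatorname{sign}z_u]=\frac{\tau(1+o(1))}{32\sum_u|z_u|}.$$
By Chebyshev's inequality, the two priors concentrate $\theta_0$ on sets separated by a constant multiple of $p\tau/n\ge n^{-1/3-\nu}$. It remains to show that the total variation distance between the two mixtures tends to zero.

**The likelihoods.** A block contains $J$ pairs $(A_i,Y_i)$ at $e_k$ and $J'$ pairs $(A_j',Y_j')$ at $\sigma e_k$. Let $\Lambda$ be the finite measure that gives $J$ the weights $\tau^J/J!$, gives $J'$ the Poisson$(L)$ law, and makes all signs independent and uniform. The likelihood with respect to $\Lambda$ is $g\cdot l(a',b')$, where
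$$g=e^{-\tau u}u^J\prod_{i\le J}(1+aA_i+bY_i),\qquad l(a',b')=\prod_{j\le J'}(1+\sigma a'A_j'+\sigma b'Y_j').$$
The two mixture densities are
$$f_{\mathcal A}=\mathbb E_*[g\varphi\,l(a,b/\varphi)],\qquad f_{\mathcal B}=\mathbb E_*[g\,l(\varphi a,b)].$$

Put $S_A=\sigma\sum_jA_j'$ and $S_Y=\sigma\sum_jY_j'$, and write $l=1+a'S_A+b'S_Y+\text{rem}$. Under Poisson counts and uniform signs, these four terms are orthogonal, and $l$ has second moment $e^x$ with $x=\chi(a'^2+b'^2)$. The remainder therefore has second moment $e^x-1-x=O(\chi^2)$.

The linear terms of $f_{\mathcal A}$ and $f_{\mathcal B}$ both equal $\mathbb E_*[g(\varphi aS_A+bS_Y)]$. The terms coming from the constant $1$ differ by
$$\tfrac12\,\mathbb E_*\big[\operatorname{sign}(z_u)e^{-\tau u}u^J\big]\ \mathbb E_*\Big[\operatorname{sign}(ab)\prod_{i\le J}(1+aA_i+bY_i)\Big].$$
The first expectation vanishes for $2\le J\le K$, and the second vanishes for $J\le1$. As $g$ is bounded when $J\le K$, we conclude that
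$$\int_{J\le K}(f_{\mathcal A}-f_{\mathcal B})^2\,d\Lambda=O(\chi^2).$$

Let $G=\{J\le K,\ J'\le2L,\ |S_A|\le1,\ |S_Y|\le1\}$. On $G$, the factor $g$ is bounded below, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\log l\ge-1-2\chi$. Hence $f_{\mathcal B}$ is bounded below on $G$.

Under every parameter in either prior, $S_A$ and $S_Y$ are scaled differences of Poisson variables with fourth moments $O(\chi^2)$. Also $\mathbb P(J>K)=O(\tau^{K+1})$ and $\mathbb P(J'>2L)\le e^{-L/3}$. So $G^c$ has probability $O(\chi^2+\tau^{K+1})$ under both mixtures.

The squared Hellinger distance for one block is thus $O(\chi^2+\tau^{K+1})=o(1/p)$. For $p$ independent blocks it is $o(1)$, which completes the proof. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

### D.1 Upper Bounds

We have $\operatorname{bias}(Q)=\max_{\|d\|_\infty\le1}\{\frac1n\operatorname{tr}D-\operatorname{tr}(DQ)\}$. The cube is compact, so the minimax theorem and norm duality give
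$$\min_Q\{\operatorname{bias}(MQ)+\sqrt n\|Q\|_{\rm op}\}=\omega_1,\qquad \min_Q\{\operatorname{bias}(MQM)+\|Q\|_F\}=\omega_2 .$$
Replacing $Q$ by $MQ$ in the first problem, or by $M(Q+Q^\top)M/2$ in the second, does not increase the objective. Hence $\min L_j=\omega_j$ for $j=1,2$, and Proposition 1 applies with $s_n\le1$.

### D.2 Lower Bounds

Let $t=1/24$. We use Gaussian errors and centered Gaussian priors on $(\mathbf a,\mathbf b)$ with $\mathbb E(\|\mathbf a\|^2+\|\mathbf b\|^2)\le3tn$. Conditioning such a prior on $\|\mathbf a\|^2,\|\mathbf b\|^2\le n$ changes the law of the data by at most $1/8$ in total variation.

Suppose that two such priors give the data covariances $\Sigma_0$ and $\Sigma_1$, and put
$$e=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F .$$
If $e\le1/2$, the Kullback–Leibler divergence is at most $e^2/2$, so the total variation distance is at most $1/4$. After conditioning it is at most $1/2$. If $\theta_n$ equals $0$ under one prior and $t\omega$ under the other, Le Cam's two-point bound gives risk at least $t\omega/4=\omega/96$.

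In both constructions below, validity of the prior covariances follows from $\|D\|_{\rm op}\le1$.

**One model.** Let $d$ attain $\omega_1$, and let $P=(DMD)^{1/2}$, so that $\operatorname{tr}P\le\sqrt n$. Both priors have unit error variances, $\operatorname{cov}(\mathbf a)=tH$ and $\operatorname{cov}(\mathbf b)=t(I+\sqrt nP)$.

The first prior has uncorrelated errors and $\operatorname{cov}(\mathbf a,\mathbf b)=0$. The second has error covariances $td_i$ and $\operatorname{cov}(\mathbf a,\mathbf b)=-tHD$. The data covariances differ only in the cross block, by $tMD$. Therefore
$$e^2\le2t^2\operatorname{tr}\{P^2(I+t\sqrt nP)^{-1}\}\le2t\operatorname{tr}P/\sqrt n\le1/12 .$$
This gives $\mathcal R_\cup\ge\mathcal R_{\mathcal A}\ge\omega_1/96$.

**The union.** Let $d$ attain $\omega_2$, and take the following priors.

| Model | $\operatorname{cov}(\mathbf a)$ | $\operatorname{cov}(\mathbf b)$ | $\operatorname{cov}(\mathbf a,\mathbf b)$ | $\operatorname{var}\epsilon_i$ | $\operatorname{var}\mu_i$ | $\operatorname{cov}(\epsilon_i,\mu_i)$ |
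|---|---|---|---|---|---|---|
| $\mathcal A$ | $tH$ | $t(H+I)$ | $-tHD$ | $1$ | $1-t$ | $td_i$ |
| $\mathcal B$ | $t(H+I)$ | $tH$ | $tMDH$ | $1-t$ | $1$ | $0$ |

Under both, $\mathbf A$ and $\mathbf Y$ have covariance $I+tH$. Their cross covariances are $tMD$ and $tMDH$, which differ by $tMDM$. Taking $\Sigma_0\succeq(1-t)I$ from the second row gives $e\le\sqrt2\,t/(1-t)<1/2$. Hence $\mathcal R_\cup\ge\omega_2/96$. ∎

### D.3 Proof of Corollary 1

Write $m_i=1-h_i$. The choice $d=n^{-1/2}\mathbf 1$ shows that $\omega_1\ge n^{-1/2}$. Conversely,
$$\operatorname{tr}D=\operatorname{tr}\{\operatorname{diag}(1/m_i)MD\}\le\|MD\|_*/(1-h),$$
so $\omega_1\le n^{-1/2}/(1-h)$.

Let $d$ be feasible for $\omega_2$ and put $y=Wd$, so that $\|y\|_1\le\sqrt n$. For each $i$,
$$m_i^2|d_i|\le|y_i|+\sum_{j\ne i}M_{ij}^2|d_j|.$$
Sum over $i$ and use $\sum_{i\ne j}M_{ij}^2=m_j(1-m_j)$. This gives $\sum_im_i(2m_i-1)|d_i|\le\sqrt n$. Since $x(2x-1)\ge(2x-1)/2$ for all real $x$,
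$$\sum_i|2m_i-1||d_i|\le2\sqrt n+2\sum_i(2h_i-1)_+ .$$
Now $\sum_id_i=2\sum_iy_i-\sum_i(2m_i-1)d_i$, and at most $2p$ leverages exceed $1/2$. Therefore
$$\omega_2\le4n^{-1/2}+4(p/n)(2h-1)_+ .$$

For the reverse bound, let $h>1/2$. Give each column of $\mathbf X$ the two nonzero entries $\sqrt h$ and $\sqrt{1-h}$, on disjoint pairs of rows. Let $d$ equal $(1,-(1-h)/h)$ on each pair and zero elsewhere. Then $MDM=0$, so $\omega_2\ge(p/n)(2h-1)/h$. Theorem 3 completes the proof. ∎

## Appendix E. Some Auxiliary Lemmas

The first lemma uses the recursive residuals of [17], run both forwards and backwards.

**Lemma 1.** *(a) If $i\notin S$ and $r_S(X_i)<\infty$, then $M_{S\cup i}=M_S+vv^\top$, where*
$$v=\frac{e_i-w_S(X_i)}{\sqrt{1+r_S(X_i)}} .$$
*(b) Suppose that $T\subset S$ and $r_{S\setminus T}(X_j)\le R$ for all $j\in T$. Then $\|M_SDM_S\|_F\ge\|d\|/(1+R)$ for every $d$ supported on $T$.*

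*Proof.* The unit vector $v$ is supported on $S\cup i$ and is annihilated by $\mathbf X^\top$. It is orthogonal to the range of $M_S$, because $w_S(X_i)$ has minimal norm. Adding one observation increases the rank of $M_S$ by at most one, which proves (a).

For (b), start from $S\setminus T$ and add the elements of $T$ in increasing order. Part (a) produces orthonormal vectors $(v_j)_{j\in T}$ in the range of $M_S$. Adding the elements in decreasing order produces a second orthonormal family $(v_j')_{j\in T}$.

Within $T$, the supports of $v_j$ and $v_j'$ meet only at $j$, where both entries are at least $(1+R)^{-1/2}$. Hence $|v_j^\top Dv_j'|\ge|d_j|/(1+R)$. The matrices $v_jv_j'^\top$ are orthonormal in the Frobenius inner product, so Bessel's inequality proves (b). ∎

**Lemma 2.** *Let $0\preceq F\preceq I$ have nonnegative entries and row sums at most one. Let $\gamma\in(0,1]$, and suppose that all principal submatrices of order at most $k=8^\ell$ are $\succeq\gamma^2I$. Then the spectral projection $\Pi$ of $F$ for $[0,\gamma^2/16]$ satisfies $\Pi_{jj}\le3e^{-\gamma^2\ell/4}$ for all $j$.*

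*Proof.* Given $u$, let $u'$ retain its $k$ largest entries in absolute value. Then $\|u-u'\|\le\|u\|_1/\sqrt k$ and $\gamma\|u'\|\le\|F^{1/2}u'\|$. Consequently $\gamma\|u\|\le\|F^{1/2}u\|+2\|u\|_1/\sqrt k$, and so
$$u^\top Fu\ge\frac{\gamma^2}2\|u\|^2-\frac4k\|u\|_1^2 .$$
Let $u_s=(I-F)^se_j$. The row-sum bound and symmetry give $\|u_s\|_1\le2^s$. Since $(I-F)^2\preceq I-F$,
$$\|u_{s+1}\|^2\le(1-\gamma^2/2)\|u_s\|^2+4^{s+1}/k .$$
Iterating gives $\|u_\ell\|^2\le e^{-\gamma^2\ell/2}+2\cdot2^{-\ell}\le3e^{-\gamma^2\ell/2}$. On the other hand,
$$\|u_\ell\|^2\ge(1-\gamma^2/16)^{2\ell}\,\Pi_{jj}\ge e^{-\gamma^2\ell/4}\,\Pi_{jj}.$$
Comparing the two bounds proves the lemma. ∎
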